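# IN LINEAR RNNS, PARTIAL GRADIENT STARVATION LASTS ONLY WITH A PERFECT CUE AND ZERO LAG

Claude

*Autonomous unpublished manuscript*

## Abstract

A competing cue can slow the learning of a weak feature, but a delay need not last. For a noiseless linear recurrent network under logistic gradient flow, Anonymous (2026) proved that a perfect cue arriving together with the weak feature holds the weak response to a fixed fraction of its cue-free value. They conjectured that the deficit disappears when the cue is imperfect. We prove this conjecture in a sharper form: at cue reliability $r$, the difference between the two responses converges to $\frac12\log(4r(1-r))$. We then treat every lag between the two features, every reliability, and every width. Outside the case of a perfect cue and zero lag, every initialization gives a weak response that either tends to zero or grows like $\log t$. Growth occurs from almost every initialization at lags zero and one. At every lag, the probability that it fails under Gaussian initialization is exponentially small in the width. We also determine the remaining difference between the runs. With a perfect cue and lag one, it has order $(\log t)^{1/3}\log\log t$. At longer lags it can have either sign.

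## 1 Introduction

Suppose a sequence contains two signals about its label. An early entry always gives the right answer, and a stronger final entry usually does. A recurrent network may fit the final entry first and respond only faintly to the earlier one. If training continues, will that response catch up with the response of a network that never saw the final entry?

The answer decides whether *gradient starvation* (Pezeshki et al., 2021) is a delay or a permanent loss. Anonymous (2026) pose the question through matched runs with and without the cue. Their long-time result, Theorem 2, concerns a noiseless linear RNN in which both features arrive at the same step. For a perfect cue of strength $\rho$, the ratio of weak responses tends to $1/(1+\rho^2)$. For an imperfect cue, they obtain the limiting direction of the predictor and leave the ratio as their Conjecture 1. Their theorem does not cover a positive lag, where the recurrent matrix is trained and the output is no longer homogeneous in the parameters.

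We give three results for this model. First, we prove the conjecture and find the limit of the unnormalized response difference. Second, we extend the long-time analysis to all lags. Whenever the cue-free run learns, the response ratio tends to zero or one, except for a perfect cue at zero lag. A lag of a single step therefore removes the fraction $1/(1+\rho^2)$. Third, we show that the limit one is typical, and we give an open set of initializations at width one where the limit is zero.

## 2 Related Work

**Cues in linear predictors.** Soudry et al. (2018) describe logistic training of a linear predictor, including the limit of its residual when the support vectors span the data. Nagarajan et al. (2021) study the two-feature distribution used here and show that relative reliance on an imperfect cue decays logarithmically. For a model linear in its parameters, the constant $\frac12\log(4r(1-r))$ can be read from the former result. Ji & Telgarsky (2019) identify the limiting direction of deep linear networks. Nacson et al. (2019b) give refined asymptotics for such networks under convergence assumptions. Comparing two runs up to $o(1)$ also requires the constant term in the growth of each predictor.

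**Branches of different degrees.** The idea that a higher-degree branch dominates a lower-degree one appears in Nacson et al. (2019a), for margin paths of models with separate parameters. Lyu & Li (2020) and Ji & Telgarsky (2020) analyze homogeneous networks after the data have been separated. Cai et al. (2025) extend this analysis to nearly homogeneous networks under exponential loss. They assume that the loss falls below a threshold depending on the parameter norm. For that loss and under that assumption, their results would give a response ratio tending to one at positive lag. They do not determine when the assumption holds in this model, or what happens otherwise. Katzhendler et al. (2026) characterize limiting directions of linear state-space models, assuming vanishing loss, directional convergence, and well-defined effective degrees. They also show that effective degrees of polynomial predictors can depend on the initialization.

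**Tools for gradient flow.** Our conservation laws are recurrent versions of layer balancedness (Arora et al., 2018; Du et al., 2018). The growth estimates adapt the normalized-margin argument of Lyu & Li (2020). Lemma 1 is a quantitative form of the perturbed-gradient argument of Huang & Takáč (2001). The large-width proof was suggested by the limiting dynamics of Chizat et al. (2024), and it uses an Ovsyannikov-type iteration.

The results below cover every trajectory, without assuming separation or directional convergence. We first fix the model and the comparison.

## 3 Comparing matched runs

### 3.1 The recurrent model

We use the model of Anonymous (2026, Appendix B.3), with shorter notation. A linear RNN of width $n$ has recurrent matrix $J$, readout $c$, and input vectors $a$ for the cue and $b$ for the weak feature. The cue arrives at the last step, and the weak feature arrives $\ell\ge0$ steps earlier. The cue response and weak response are
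$$S=c^\top a,\qquad M=c^\top J^\ell b .$$
The cue has amplitude $\rho>0$ and agrees with the label on a fraction $r\in(0,1]$ of examples. With $\operatorname{sp}(x)=\log(1+e^{-x})$, the loss is
$$L=r\operatorname{sp}(M+\rho S)+(1-r)\operatorname{sp}(M-\rho S).\tag{1}$$
All parameters $\theta=(a,b,c,J)$ follow $\dot\theta=-\nabla L$.

Run B uses (1). The cue-free run W starts from the same parameters and uses $L=\operatorname{sp}(M)$. An uninformative cue is the case $r=\frac12$ of B.

### 3.2 Measuring a lasting deficit

The response difference and the normalized accumulated deficit are
$$\Delta(t)=M^{\mathrm B}(t)-M^{\mathrm W}(t),\qquad \operatorname{area}(H)=\frac{-\int_0^H\Delta\,dt}{\int_0^H[M^{\mathrm W}]_+\,dt}.$$
The suppression criterion of Anonymous (2026) requires $\operatorname{area}(H)$ to reach a fixed positive threshold. It therefore fails at all large budgets if $\operatorname{area}(H)\to0$. We say that a run *learns* if $M\to\infty$ and *stalls* if $M\to0$.

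## 4 How lag and reliability affect the deficit

This section describes the results, and Appendix A states and proves them. For run B we always exclude $(\ell,r)=(0,1)$, the case already treated by Anonymous (2026).

### 4.1 Every run learns or stalls

These are the only two outcomes, from any initialization (Theorem 1). Learning can be recognized at a finite time. With an imperfect cue, it occurs exactly when the loss falls below the best value attainable from the cue alone. With a perfect cue and positive lag, it occurs exactly when $M>\frac\rho2|c-a|^2$ at some time.

### 4.2 What remains of the deficit

Every learning run has $M\sim\log t$. When B and W both learn, their difference behaves as follows (Theorem 2).

| Lag | Imperfect cue, $r<1$ | Perfect cue, $r=1$ |
|---|---|---|
| $\ell=0$ | $\Delta\to\frac12\log(4r(1-r))$ | $\Delta\sim-\frac{\rho^2}{1+\rho^2}\log t$ (Anonymous, 2026) |
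| $\ell=1$ | $\Delta\to\frac12\log(4r(1-r))$ | $\Delta\sim-\frac{\rho^2}{3}(\log t)^{1/3}\log\log t$ |
| $\ell\ge2$ | $\Delta/(\log t)^{1/(\ell+2)}\to\rho\lvert\gamma\rvert$ | $\Delta/(\log t)^{1/(\ell+2)}\to-\rho\gamma$ |

The finite limit is independent of cue strength, width, and initialization. The first entry proves the conjecture (Corollary 1).

The number $\gamma$ depends on the run. Each sign occurs on an open set of initializations, so the exponent $1/(\ell+2)$ is sharp (Proposition 1). In particular, at lags of two or more, even an uninformative cue can give B an unbounded lead in weak response.

### 4.3 Learning is the typical outcome

At lags zero and one, almost every initialization learns, at every width. At any lag, the Gaussian initialization used by Anonymous (2026) learns with probability at least $1-Ce^{-kn}$ (Theorem 3). Some restriction at longer lags is necessary. At width one and $\ell\ge2$, a perfect cue makes B stall on an open set where W learns (Proposition 1).

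## 5 Discussion and conclusion

The degrees of the two responses explain the role of the lag. At zero lag both are quadratic in the parameters, and a perfect cue keeps a fixed share of the margin. At positive lag the weak response has higher degree. It then either vanishes or supplies almost the whole margin.

Recovery is logarithmically slow, so these results are compatible with substantial suppression at practical budgets. They concern noiseless inputs and unregularized gradient flow. The constants in the large-width bound are not explicit. We do not determine whether stalling has measure zero when $\ell\ge2$ and $n\ge2$, or the finer behavior of $\Delta$ when $\gamma=0$.

## Reproducibility statement

All results are proved in Appendix A. None relies on numerical computation.

## References

Anonymous. Weak learning failure alone is not gradient starvation. Under review at ICLR 2027, 2026.

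S. Arora, N. Cohen, and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. In *ICML*, 2018.

Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey, and P. L. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. In *ICML*, 2025.

L. Chizat, M. Colombo, X. Fernández-Real, and A. Figalli. Infinite-width limit of deep linear neural networks. *Communications on Pure and Applied Mathematics*, 2024.

S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In *NeurIPS*, 2018.

S.-Z. Huang and P. Takáč. Convergence in gradient-like systems which are asymptotically autonomous and analytic. *Nonlinear Analysis*, 46, 2001.

Z. Ji and M. Telgarsky. Gradient descent aligns the layers of deep linear networks. In *ICLR*, 2019.

Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. In *NeurIPS*, 2020.

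G. Katzhendler, G. Yehudai, and G. Vardi. Implicit bias in state space models and linear autoregressive training. arXiv:2611.10237, 2026.

J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176, 2019.

S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna, 1984.

K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. In *ICLR*, 2020.

M. S. Nacson, S. Gunasekar, J. D. Lee, N. Srebro, and D. Soudry. Lexicographic and depth-sensitive margins in homogeneous and non-homogeneous deep models. In *ICML*, 2019a.

M. S. Nacson, J. D. Lee, S. Gunasekar, P. H. P. Savarese, N. Srebro, and D. Soudry. Convergence of gradient descent on separable data. In *AISTATS*, 2019b.

V. Nagarajan, A. Andreassen, and B. Neyshabur. Understanding the failure modes of out-of-distribution generalization. In *ICLR*, 2021.

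M. Pezeshki, S.-O. Kaba, Y. Bengio, A. Courville, D. Precup, and G. Lajoie. Gradient starvation: A learning proclivity in neural networks. In *NeurIPS*, 2021.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19(70), 2018.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Statements and proofs

The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm. Positive constants $C,k$ may change between lines and, unless stated otherwise, may depend on the trajectory. Formulas apply to W on setting $\rho=0$ and $r=\frac12$. We write
$$\beta=|b|,\qquad z=J^\ell b,\qquad D=\ell+2 .$$

### A.1 A change of clock and conserved quantities

Since $\int_0^t|\dot\theta|^2\le L(0)$, the flow exists for all time and $|\theta(t)-\theta(0)|\le\sqrt{tL(0)}$.

Regard $L$ as a function of $(S,M)$ and put $u=-\partial_ML$ and $v=-\partial_SL$. With $\sigma$ the logistic function,
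$$u=r\sigma(-M-\rho S)+(1-r)\sigma(-M+\rho S),$$
$$v=\rho\,[\,r\sigma(-M-\rho S)-(1-r)\sigma(-M+\rho S)\,].$$
Thus $0<u<1$, and $\omega=v/u$ lies in $[-\rho,\rho]$. A prime denotes differentiation in the clock $s=\int_0^tu$, whose range is $[0,s_\infty)$. Then $\theta'=\nabla M+\omega\nabla S$, that is,
$$a'=\omega c,\quad b'=(J^\top)^\ell c,\quad c'=z+\omega a,\quad J'=\sum_{i=0}^{\ell-1}(J^\top)^icb^\top(J^\top)^{\ell-1-i}.\tag{2}$$
Taking inner products with the parameters gives
$$(|a|^2)'=2\omega S,\quad(\beta^2)'=2M,\quad(|c|^2)'=2M+2\omega S,\quad(|J|^2)'=2\ell M.\tag{3}$$
By Cauchy–Schwarz,
$$\beta|b'|\ge|M|,\qquad |J||J'|\ge\ell|M|,\qquad |c||z|\ge|M|.\tag{4}$$
The following quantities are constant:
$$\delta=|c|^2-|a|^2-\beta^2,\qquad |J|^2-\ell\beta^2,\qquad cc^\top-aa^\top-bb^\top+J^\top J-JJ^\top.\tag{5}$$
For the last one, the sum in (2) telescopes to $J^\top J'-J'J^\top=b'b^\top-cz^\top$. Add the transpose and use (2).

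On a bounded trajectory $u$ is bounded below, so $s_\infty=\infty$. A bounded trajectory of an analytic gradient flow converges to a critical point (Łojasiewicz, 1984). At a critical point $\nabla_bM=0$, so $M=0$. **Every bounded trajectory therefore stalls.**

Finally, define
$$\varphi(S)=\log\big(re^{-\rho S}+(1-r)e^{\rho S}\big).$$
Then $|\varphi(S)|\le\rho|S|$. For a perfect cue, $\varphi(S)=-\rho S$. For an imperfect cue,
$$\varphi(S)=\tfrac12\log(4r(1-r))+\log\cosh\big(\rho(S-S_*)\big),\qquad S_*=\frac1{2\rho}\log\frac r{1-r}.$$
If $L\to0$, every margin with positive weight in (1) tends to infinity. Hence
$$u\sim L\sim e^{-M+\varphi(S)},\tag{6}$$
and, for an imperfect cue,
$$\omega=-\rho\tanh\big(\rho(S-S_*)\big)+o(1).\tag{7}$$

### A.2 The two possible outcomes

For $r<1$, let $h=\min_SL(S,0)=-r\log r-(1-r)\log(1-r)$, and let $S^\circ$ attain the minimum.

**Theorem 1 (Learning or stalling).** *Consider W at any lag, or B with $(\ell,r)\ne(0,1)$. At every width and from every initialization, the run learns or stalls. It learns if and only if the corresponding inequality holds at some finite time:*
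$$M>0\ \ \text{(W)},\qquad L<h\ \ \text{(imperfect cue)},\qquad M>\tfrac\rho2|c-a|^2\ \ \text{(perfect cue)}.\tag{8}$$
*In a learning run,*
$$L\to0,\qquad\beta\to\infty,\qquad|a|=o(\beta),\qquad|c|\sim\beta.\tag{9}$$
*A stalling run with no cue or an imperfect cue converges to a critical point.*

*Proof.* **No cue or an imperfect cue, when (8) holds.** For W, the condition $M>0$ also reads $L<h$. Since $u<1$, we have $L(S,M)\ge h-[M]_+$. Thus $M\ge k>0$ from some time on.

Suppose $L$ does not tend to zero. The smaller margin is then bounded above, so $u$ is bounded below. By (3), $\dot\beta\ge k/\beta$. This gives $\beta\to\infty$ and
$$\int|\dot b|^2dt\ge\int\dot\beta^2dt\ge k\int\frac{\dot\beta}{\beta}\,dt=\infty,$$
a contradiction. Therefore $L\to0$ and $M\to\infty$.

For an imperfect cue, (7) shows that at late times $\omega$ and $S$ have opposite signs whenever $|S|$ is large. For W, $\omega=0$. In both cases $\omega S\le C$. Since $M\to\infty$, (3) gives $|a|^2\le C_\varepsilon+\varepsilon\beta^2$ for every $\varepsilon>0$. If the eventually increasing function $\beta$ were bounded, (5) would make the trajectory bounded. Hence $\beta\to\infty$, and (9) follows.

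**No cue or an imperfect cue, when (8) never holds.** For W we have $M\le0$, and (3) shows that the trajectory is bounded.

For an imperfect cue, $h\le L\le L(0)$. The smaller margin $M-\rho|S|$ is therefore bounded, and $u\ge u_0>0$. We claim that
$$M\le Cv^2(1+|S|).\tag{10}$$
This is immediate when $M\le0$. Choose $M_1$ with $4e^{-M_1}\le u_0$. If $M\ge M_1$, the larger margin contributes at most $e^{-M}$ to $u$, so
$$|v|\ge\rho(u-2e^{-M})\ge\rho u_0/2 .$$
Together with $M\le\rho|S|+C$, this gives (10). If $0<M\le M_1$, then $(S,M)$, $(S^\circ,M)$, and $(S^\circ,0)$ lie in a fixed compact rectangle. There $\partial_S^2L\ge k$ and $u\ge k$, so
$$h-kM\ge L(S^\circ,M)\ge L(S,M)-\frac{v^2}{2k}\ge h-\frac{v^2}{2k}.$$
This proves (10).

Whenever $\beta^2\ge1+|\delta|$, we have $|c|^2\ge1+|a|^2$ and hence $1+|S|\le2|c|^2$. At those times,
$$\frac{d\beta^2}{dt}=2uM\le Cv^2|c|^2=C|\dot a|^2 .$$
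The right side is integrable, so $b$ is bounded. By (5), so are $J$ and $cc^\top-aa^\top$. It follows that $\rho|S|\le|M|+C\le C(1+|c|)$ and
$$|c|^4+|a|^4=|cc^\top-aa^\top|^2+2S^2\le C(1+|c|^2).$$
The whole trajectory is thus bounded. It stalls and converges to a critical point.

**A perfect cue.** Here $\ell\ge1$ and $\omega=\rho$. Put $q=c-a$ and $G=M-\frac\rho2|q|^2$. Equation (2) gives
$$q'=z-\rho q,\qquad M'=|b'|^2+|J'|^2+|z|^2+\rho M-\rho q^\top z .$$
Subtracting $\rho q^\top q'$ from $M'$ completes a square:
$$G'=|b'|^2+|J'|^2+|q'|^2+\rho M.\tag{11}$$

Suppose first that $G\le0$ at all times. Integrating (11) and using (3),
$$\frac\rho2\beta(s)^2+\int_0^s\big(|b'|^2+|J'|^2+|q'|^2\big)\le\frac\rho2\beta(0)^2-G(0).\tag{12}$$
Thus $b,J,z$ are bounded, and the equation for $q$ shows that $q$ is bounded. Since $c'=\rho c+z-\rho q$, a finite $s_\infty$ would give a bounded trajectory. Hence $s_\infty=\infty$.

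By (11) and (3), $G-\frac\rho2\beta^2$ is nondecreasing. So $M$ is bounded below, and $M'\ge-C$. By (4) and (12), $\int_0^\infty M^2ds<\infty$. These two facts imply $M\to0$. Indeed, if $M(s)\ge\varepsilon$, then $M\ge\varepsilon/2$ on an interval of length $\varepsilon/(2C)$ after $s$. If $M(s)\le-\varepsilon$, then $M\le-\varepsilon/2$ on such an interval before $s$.

Suppose instead that $G(s_0)>0$. Since $G'\ge\rho G$, we have $M\ge G>0$ thereafter. Then $\beta$ and $|J|$ are positive and increasing, and (5) gives $|J|\ge k\beta$. By (3), (4), and (11),
$$(\log G)'\ge\frac M{\beta^2}+\frac{\ell^2M}{|J|^2}+\rho=\big(\log(\beta|J|^\ell)\big)'+\rho .$$
Consequently
$$M\ge ke^{\rho s}\beta^{\ell+1}\qquad(s\ge s_0).\tag{13}$$
Also $|a|'\le\rho|c|\le\rho|a|+C\beta$ almost everywhere.

If $s_\infty=\infty$, then $(\log\beta)'=M/\beta^2\to\infty$, and
$$(|a|/\beta)'\le C-(M/\beta^2-\rho)\,|a|/\beta .$$
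Hence $\beta\to\infty$ and $|a|/\beta\to0$.

If $s_\infty<\infty$, Grönwall's inequality gives $|a(s)|\le C(1+\int_{s_0}^s\beta)$. The trajectory is unbounded, so $\beta$ increases to infinity. Dominated convergence again gives $|a|/\beta\to0$.

In both cases $|c|\sim\beta$ and $S=o(\beta^2)$. By (13), $M$ and $M+\rho S$ tend to infinity, which proves (9). □

### A.3 Responses after long training

**Theorem 2 (Long-time responses at every lag).** *In the setting of Theorem 1, every learning run satisfies*
$$M(t)=\log t+\Big(2-\frac2D\Big)\log\log t+\log A+\varphi(S(t))+o(1)\tag{14}$$
*for a constant $A>0$, and $M(t)\sim\log t$. Moreover, $A=2$ at lag zero and $A=3$ at lag one. If B and W both learn, the following statements hold.*

*(a) Imperfect cue, $\ell\in\{0,1\}$. We have $S^{\mathrm B}\to S_*$ and $\Delta\to\frac12\log(4r(1-r))$.*

*(b) Perfect cue, $\ell=1$. We have $S^{\mathrm B}\sim\frac\rho3(\log t)^{1/3}\log\log t$ and $\Delta=-\rho S^{\mathrm B}+o(1)$.*

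*(c) Any cue, $\ell\ge2$. The finite limit $\gamma=\lim S^{\mathrm B}/(\log t)^{1/D}$ exists. The ratio $\Delta/(\log t)^{1/D}$ tends to $\rho|\gamma|$ if $r<1$ and to $-\rho\gamma$ if $r=1$. If $r<1$, then $\Delta$ is bounded below.*

**Corollary 1 (Transience).** *Let $(\ell,r)\ne(0,1)$ and suppose W learns. If B stalls, then $M^{\mathrm B}/M^{\mathrm W}\to0$. Otherwise $M^{\mathrm B}/M^{\mathrm W}\to1$ and $\operatorname{area}(H)\to0$.*

*In particular, let $\ell=0$ and $0<r<1$. Assume $c(0)+b(0)\ne0$ and that B's loss falls below $\log2$. These are the hypotheses of Conjecture 1 of Anonymous (2026). Then both runs learn, and*
$$\operatorname{area}(H)\log H\longrightarrow-\tfrac12\log(4r(1-r)).$$

**Lemma 1 (A perturbed flow on the sphere).** *Let $f$ be a polynomial restricted to the unit sphere, and fix $\eta>0$. Suppose a path on the sphere satisfies*
$$\frac{d\xi}{d\tau}=\operatorname{grad}f(\xi)+p(\tau),\qquad|p(\tau)|\le\varepsilon e^{-\eta\tau}\quad(\tau\ge0),$$
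*with $0<\varepsilon\le1$. Then $F=f(\xi)-\varepsilon^2e^{-2\eta\tau}/\eta$ is increasing and the path has finite length. The length tends to zero as $\varepsilon\to0$ and $f(\xi(0))\to\max f$.*

*Proof.* Put $Y=|\operatorname{grad}f|+\varepsilon e^{-\eta\tau}$, so that $|d\xi/d\tau|\le Y$. Differentiation gives $dF/d\tau\ge Y^2/4$. Hence $F$ has a limit $f_\infty$, which is a critical value because $Y^2$ is integrable.

The Łojasiewicz gradient inequality and compactness give $\vartheta\in[\frac12,1)$ such that $|f-f_\infty|^\vartheta\le C|\operatorname{grad}f|$ whenever $|f-f_\infty|$ is small. At such times $(f_\infty-F)^\vartheta\le CY$, and therefore
$$-\frac d{d\tau}(f_\infty-F)^{1-\vartheta}\ge kY .$$
Integration bounds the length.

For the last claim, $f$ has finitely many critical values. If $F(0)$ is close to $\max f$, then $f_\infty=\max f$. The displayed inequality then holds from time zero with fixed constants. □

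*Proof of Theorem 2.* Put $\nu=2-2/D$ and $\mu=-\log L$. At each lag we will prove
$$S=o(M),\qquad|\theta'|^2\sim AM^\nu.\tag{15}$$
Given (15), equation (6) yields $\mu=M-\varphi(S)+o(1)\sim M$ and
$$\dot\mu=\frac{u^2}L|\theta'|^2\sim Ae^{-\mu}\mu^\nu .$$
Thus $\frac d{dt}(e^\mu\mu^{-\nu})\to A$, so $\mu-\nu\log\mu=\log(At)+o(1)$. This proves (14) and $M\sim\log t$. Subtracting the two runs gives
$$\Delta=\varphi(S^{\mathrm B})+\log(A_{\mathrm B}/A_{\mathrm W})+o(1).\tag{16}$$
It remains to prove (15) and determine $S$.

We use an elementary *restoring-drift* principle. Suppose that for each $\varepsilon>0$, at all late values of a clock tending to infinity, a real function moves toward $x_*$ at speed at least $k_\varepsilon>0$ whenever its distance from $x_*$ is at least $\varepsilon$. Then it converges to $x_*$.

**Lag zero.** By (2) and (9),
$$M'=\beta^2+|c|^2+\omega a^\top b\sim2\beta^2 .$$
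Together with (3), this gives $(M^2)'\sim(\beta^4)'$, so $M\sim\beta^2$ and $S=o(M)$. Also
$$S'=\omega(|a|^2+|c|^2)+a^\top b,\qquad\text{so}\qquad\frac{dS}{dM}=\frac\omega2+o(1).$$
For an imperfect cue, (7) and the restoring-drift principle give $S\to S_*$. Hence $\omega\to0$, as is also true in W. Therefore $|\theta'|^2\sim|\nabla M|^2\sim2M$.

**Lag one.** Here $J'=cb^\top$, so $J^\top J-bb^\top$ is constant. By (5), $cc^\top-aa^\top-JJ^\top$ is also constant. Since $|J|\sim\beta$, the first identity gives
$$|z|^2=\beta^4+O(\beta^2),\qquad JJ^\top z=\beta^2z+O(\beta^2).$$
The second gives $JJ^\top z=Mc+O((1+|a|^2)\beta^2)$. Comparing the two expressions,
$$z=\frac M{\beta^2}\,c+O(1+|a|^2).\tag{17}$$
Taking norms and using (9) shows that $M\sim\beta^3$. Each of $|z|$, $|J'|$, and $|b'|$ is then asymptotic to $\beta^2$. For the last, use $M/\beta\le|b'|\le|J||c|$. Since $|\nabla S|=O(\beta)$ and $S=o(\beta^2)$, equation (15) holds with $A=3$.

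Next, $(\log\beta)'\sim\beta$ and $|a'|\le\rho|c|$, so $|a|=O(\log\beta)$. Let $\perp$ denote the component orthogonal to $c$. Equation (17) gives $|z_\perp|=O(\log^2\beta)$. For $\alpha=S/|c|$,
$$\alpha'=\omega|c|+\frac{a^\top(z_\perp+\omega a_\perp)}{|c|},\qquad\text{so}\qquad\frac{d\alpha}{d\log\beta}=\omega+o(1).$$
For a perfect cue, this gives $S\sim\rho\beta\log\beta$. Substituting $\beta\sim(\log t)^{1/3}$ and using (16) proves (b).

For an imperfect cue, $|\alpha|\ge\varepsilon$ forces $|S|$ to be large at late times. Equation (7) then gives $\omega\operatorname{sign}\alpha\le-\rho/2$. Hence $\alpha\to0$, and
$$a^\top z=\alpha M/|c|+a^\top z_\perp=o(\beta^2).$$
Since $S'=\omega(|a|^2+|c|^2)+a^\top z$ and $\beta'\sim\beta^2$, we obtain $dS/d\beta=\omega+o(1)$. A second use of the restoring-drift principle gives $S\to S_*$. With (16), this completes (a).

**Lags of two or more.** We first show that $M\ge\beta^{5/2}$ eventually. For a perfect cue this follows from (13). In the other cases $\varphi$ is bounded below, so $\mu\le M+C$. Equations (3)–(6) give
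$$\mu'=\frac uL|\theta'|^2\ge(1-o(1))M^2\Big(\frac1{\beta^2}+\frac{\ell^2}{|J|^2}\Big)=(\ell+1-o(1))\,M\,(\log\beta)' .$$
Thus $\mu\ge\beta^{\ell+1-o(1)}$, which proves the claim. In particular, $\beta'\ge\beta^{3/2}$ eventually, so $s_\infty<\infty$.

At late times $|z|\ge M/|c|\ge\rho|a|$. Hence
$$z^\top c'\ge|z|(|z|-\rho|a|)\ge\frac M{|c|}\Big(\frac M{|c|}-\rho|a|\Big).$$
Insert this and (4) into $M'=|b'|^2+|J'|^2+z^\top c'$. Using (3) and $|\omega S|\le\rho|a||c|$, we find
$$\Big(\log\frac M{\beta|J|^\ell|c|}\Big)'\ge-\frac{2\rho|a|}{|c|}\ge-C .$$
The clock has finite range, so this ratio stays bounded away from zero. Write $(b,c,J)=R\xi$ with $|\xi|=1$. The norms $\beta,|c|,|J|,R$ are comparable, and $M$ is homogeneous of degree $D$. Therefore $M(\xi)\ge k>0$ at late times.

In the clock $d\tau=R^{D-2}ds$, equation (2) becomes
$$\frac{d\xi}{d\tau}=\operatorname{grad}M(\xi)+p,\qquad\frac{d\log R}{d\tau}=DM(\xi)+p_0,\qquad\Big|\frac{da}{d\tau}\Big|\le\rho R^{3-D},\tag{18}$$
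where $|p|,|p_0|\le\rho|a|R^{1-D}$. The derivative of $\log R$ eventually lies between two positive constants. Hence $\tau\to\infty$ and $R$ grows exponentially in $\tau$.

Since $D\ge4$, the vector $a$ converges and $p$ decays exponentially. Lemma 1 gives $\xi\to\xi_\infty$, with $M(\xi_\infty)>0$. Euler's identity shows that $\nabla M(\xi_\infty)\ne0$. As $S$ and $|\nabla S|$ are $O(R)$, equation (15) holds with
$$A=|\nabla M(\xi_\infty)|^2/M(\xi_\infty)^\nu .$$
If $\bar c$ is the $c$-component of $\xi_\infty$, then
$$\frac S{M^{1/D}}\longrightarrow\gamma=\frac{a_\infty^\top\bar c}{M(\xi_\infty)^{1/D}}.\tag{19}$$
For $r<1$ we have $\varphi(S)=\rho|S|+O(1)$. Equations (16) and (19) now prove (c). □

*Proof of Corollary 1.* The ratio limits follow from Theorems 1 and 2. The area statements follow by integration, since $\int_0^H[M^{\mathrm W}]_+\,dt\sim H\log H$.

It remains to show that the conjecture's hypotheses exclude stalling. At lag zero, W satisfies $(c+b)'=c+b$. It cannot be bounded if $c(0)+b(0)\ne0$, so it learns. If B stalled, it would converge to a critical point, where $c=\nabla_bM=0$ and $L=\log2$. This is impossible once the loss has fallen below $\log2$. □

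### A.4 Typical initializations

**Theorem 3 (Probability of learning).** *Consider any run covered by Theorem 1.*

*(a) If $\ell\le1$, the run learns from Lebesgue-almost every initialization, at every width.*

*(b) Let $\ell$ be arbitrary and $g>0$. Draw all initial entries independently, with $J_{ij}\sim\mathcal N(0,g^2/n)$ and $a_i,b_i,c_i\sim\mathcal N(0,1/n)$. The run learns with probability at least $1-Ce^{-kn}$, where $C,k>0$ depend only on $\ell,\rho,r,g$.*

*Proof of (a).* **No cue or an imperfect cue.** A stalling run converges to a critical point. There $\nabla_bM=0$ and $\nabla_JM=0$, and $S$ does not depend on $b$ or $J$. The rows of $\nabla^2L$ indexed by $b$ and $J$ therefore equal those of $-u\nabla^2M$. Their diagonal entries vanish because $\ell\le1$. If $\nabla^2L$ is positive semidefinite, these entire rows vanish.

At lag zero this is impossible, since $\partial^2M/\partial b_i\partial c_i=1$. At lag one it forces $J=0$ and $b=0$. By (5), the initialization then lies in the null set $|J|=|b|$.

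In all other cases the limit has a negative Hessian eigenvalue. For a $C^1$ map with everywhere invertible derivative, the points converging to fixed points with an eigenvalue of modulus greater than one form a null set (Lee et al., 2019). Apply this to the time-one map of the flow.

**A perfect cue at lag one.** The function $M+\rho S$ is affine in each scalar parameter. Its gradient has zero divergence, so the flow $\Phi_s$ of (2) preserves volume.

Let $E$ be the set of stalling initializations in a fixed closed ball. It is closed by (8). By (12) and the argument following it, $\Phi_s$ is defined on $E$ for all $s\ge0$. Uniformly on $E$, the trajectories stay in
$$\mathcal B=\{|b|,|J|,|c-a|\le C\}$$
and satisfy $\int_0^\infty Q\,ds\le C$, where $Q=|b'|^2+|J'|^2=|J^\top c|^2+|b|^2|c|^2$.

Fix $c\ne0$. On $\mathcal B\cap\{Q\le\varepsilon^2\}$, both $b$ and $J^\top c/|c|$ lie in balls of radius $\min\{C,\varepsilon/|c|\}$. The other coordinates of $J$, and the vector $a$, range over sets of bounded volume. Thus
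$$\operatorname{vol}\big(\mathcal B\cap\{Q\le\varepsilon^2\}\big)\le C\int_{\mathbb R^n}\min\{C,\varepsilon/|c|\}^{2n}\,dc=O(\varepsilon^n).$$
If $\operatorname{vol}E>0$, choose $\varepsilon$ so that this is below $\frac12\operatorname{vol}E$. Volume preservation gives
$$\int_EQ\circ\Phi_s\ge\tfrac12\varepsilon^2\operatorname{vol}E\qquad\text{for every }s .$$
Integrating in $s$ contradicts the uniform bound on $\int Q\,ds$. □

*Proof of (b).* Changing the sign of $a$ exchanges $r$ and $1-r$, so we may assume $r\ge\frac12$.

An *overlap of degree $d$* is an expression $x^\top X_1\cdots X_{d-2}\,y$, with $x,y\in\{a,b,c\}$ and each $X_i\in\{J,J^\top\}$. Examples are $M$, $S$, $|z|^2$, and $a^\top z$. Put
$$\kappa=g^{2\ell}/2,\qquad\mathcal K=\{\|J\|_{\mathrm{op}}\le3g,\ |a|,|b|,|c|\le2\}.$$
Call an initialization in $\mathcal K$ *$j$-good* if $|M|,|S|\le1/j$, $|z|^2\ge\kappa$, and every overlap of degree at most $j$ is at least $-1/j$.

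**Good initializations have high probability.** Each overlap is a polynomial with nonnegative coefficients in independent centered Gaussians, so its mean is nonnegative. The means of $M$ and $S$ are zero. Expand the coordinates of $J^\ell b$ and keep only the squares of individual monomials. This gives $\mathbb E|z|^2\ge g^{2\ell}$.

We use two standard Gaussian estimates (Vershynin, 2018). First, $\Pr(\mathcal K^c)\le Ce^{-kn}$, and each moment of $\|J\|_{\mathrm{op}},|a|,|b|,|c|$ is bounded uniformly in $n$. Second, a 1-Lipschitz function of the initialization differs from its mean by more than $\varepsilon$ with probability at most $2e^{-kn\varepsilon^2}$.

A fixed overlap is Lipschitz on the convex set $\mathcal K$, uniformly in $n$. Compose it with the Euclidean projection onto $\mathcal K$. The result is globally Lipschitz, and its mean changes by $o(1)$ by Cauchy–Schwarz. For fixed $j$, a union bound now shows that the initialization is $j$-good with probability at least $1-C_je^{-k_jn}$.

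It suffices to find one $j$ for which every $j$-good initialization learns, at every width. Suppose there is none. For each $j$, choose a stalling run with a $j$-good initialization.

**Limiting overlaps.** Differentiate an overlap of degree $d$ in $t$, one factor at a time, using (2). The result is a sum of at most $(\ell+2)d$ terms. Each term is $u$ or $v$ times one overlap or a product of two, with total degree at most $d+\ell$. Every term has a plus sign, and the equations do not depend on the width.

For no cue or an imperfect cue, use the clock $t$. The bound $|\theta(t)-\theta(0)|\le\sqrt{tL(0)}$ controls $\|J\|_{\mathrm{op}},|a|,|b|,|c|$ on compact intervals, uniformly in $j$.

For a perfect cue, use the clock $s$, which replaces $(u,v)$ by $(1,\rho)$. Stalling gives $s_\infty=\infty$. Equation (12) bounds $\beta$ uniformly in $j$ and $s$, and bounds the displacements of $J$ and $q$ by $C\sqrt s$. The equation $c'=\rho c+z-\rho q$ then gives the same uniform control on compact intervals.

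By Arzelà–Ascoli and a diagonal argument, all overlaps converge locally uniformly along a subsequence. The limits satisfy the same equations. Initially they are all nonnegative, with $M=S=0$ and $|z|^2\ge\kappa$. From now on $t$ denotes the chosen clock and all quantities denote these limits. They satisfy
$$\dot M\ge u|z|^2+v\,a^\top z.\tag{20}$$

**Overlaps remain nonnegative while $v\ge0$.** Fix an interval $[0,T]$ on which $v\ge0$. Choose $K\ge1$ so that overlaps of degree $d$ are bounded there by $K^d$. Let $N_d(t)\le1$ be the largest value of $[-o(t)]_+/K^{\deg o}$ over overlaps $o$ of degree at most $d$.

The negative part of a product satisfies $[-xy]_+\le[-x]_+|y|+|x|[-y]_+$. If all overlaps are nonnegative at $t_0$, their equations therefore give
$$N_d(t)\le Cd\int_{t_0}^tN_{d+\ell},$$
with $C$ independent of $d$ and $t_0$. Iterating $m$ times,
$$N_d(t)\le\frac{(C(t-t_0))^m}{m!}\prod_{i=0}^{m-1}(d+i\ell).$$
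The right side tends to zero when $C(\ell+1)(t-t_0)<1$. Finitely many such steps cover $[0,T]$. All overlaps are thus nonnegative there, and their equations make them nondecreasing. In particular, (20) gives $\dot M\ge\kappa u$ on $[0,T]$.

**Contradiction.** For a perfect cue, $v=\rho$ throughout. Hence $M\ge\kappa t$ and $\beta^2\ge\kappa t^2$, contrary to the uniform bound on $\beta$.

In the other cases, stalling implies that the limiting loss satisfies $L\ge h$. For W or $r=\frac12$, we have $L(0)=h$ and $v(0)=0$. Equation (20) gives $\dot L(0)=-u\dot M(0)<0$, a contradiction.

For $\frac12<r<1$, we have $v(0)>0$. Suppose $v$ has a first zero. At that time $M>0$ and $S$ minimizes $L(\cdot,M)$, so $L\le L(S^\circ,M)<h$. Thus $v$ stays positive. The inequality $L\ge h$ bounds $u$ below, so $M\to\infty$. But $v>0$ and $S\ge0$ give $u\le2e^{-M}\to0$. This is the final contradiction. □

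### A.5 Examples at longer lags

**Proposition 1 (Both signs and complete starvation).** *Let $\ell\ge2$ and $\rho>0$.*

*(i) For every width and every $r\in(0,1]$, each of the cases $\gamma>0$ and $\gamma<0$ occurs on a nonempty open set of initializations where B and W both learn.*

*(ii) For $n=1$ and $r=1$, there is a nonempty open set where W learns and B stalls.*

*Proof.* (i) Let $m_*>0$ be the maximum of $M$ on the unit sphere. Choose a maximizer $\xi_*$, with $c$-component $c_*\ne0$. Fix a sign. Start with $a(0)$ near $\pm c_*$, with $\xi(0)$ near $\xi_*$, and with $R(0)=R_0$ large. W learns because $M(0)>0$.

In B, as long as $M(\xi)\ge m_*/2$ and $|a|\le2$, equation (18) gives
$$R\ge R_0e^{m_*\tau},\qquad|p|\le2\rho R_0^{1-D}e^{-m_*\tau},\qquad|a-a(0)|\le\frac\rho{m_*R_0}.$$
On the same interval, the increasing quantity in Lemma 1 keeps $M(\xi)$ above $3m_*/4$. Both conditions therefore persist, and B cannot stall.

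By Lemma 1, the initial choices can make $\xi_\infty$ arbitrarily close to $\xi_*$. They also make $a_\infty$ arbitrarily close to $\pm c_*$. Equation (19) gives the chosen sign.

(ii) All parameters are scalars. The conditions
$$J>0,\qquad b>0,\qquad\ell b^2>J^2$$
are preserved, because $\{J=0\}$ is invariant and $\ell b^2-J^2$ is constant. Put $w=\rho a+J^\ell b$. In B,
$$c'=w,\qquad w'=c\,(\rho^2+J^{2\ell}+\ell^2b^2J^{2\ell-2}).$$
Adding $c<0$ and $w<0$ to the three conditions thus defines an open forward-invariant set. On it $M<0$, so any run entering it stalls.

An initialization satisfying the three conditions, with $c=0$ and $w<0$, enters this set immediately. By continuous dependence, all nearby initializations also enter it. Those with $c>0$ have $M(0)>0$, so their cue-free runs learn. □
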